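\documentclass[11pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}[section]
\newtheorem{thm}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{rem}[definition]{Remark}
\newtheorem{cor}[definition]{Corollary}

\def\bT{\mathbb{T}}
\def\bC{\mathbb{C}}
\def\bN{\mathbb{N}}
\def\bZ{\mathbb{Z}}
\def\F{\mathcal{F}}
\def\T{\mathcal{T}}
\def\Q{\mathcal{Q}}
\def\X{\mathcal{X}}
\def\E{\mathcal{E}}
\def\D{\mathsf{D}}
\def\ep{\varepsilon}
\def\one{\mathbf{1}}
\def\sci{\underline{sc}}
\def\scs{\overline{sc}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Exp}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}

\begin{document}

\title{The strong converse exponent of fermionic quasi-free states: optimal bounds from the distribution of scalar symbols, and a smooth counterexample}
\author{Claude}
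\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the discrimination of two translation- and gauge-invariant quasi-free states of a fermionic lattice with one mode per site, neither of them empty or fully occupied. When their symbols are bounded away from $0$ and $1$, the strong converse exponent is known to be given by an integral formula. The formula involves only the joint distribution $\mu$ of the symbols, and we determine for which $\mu$ it is always valid. An explicit integrability condition on $\mu$ is necessary and sufficient for the regularized sandwiched R\'enyi divergence of order $\alpha>1$ to be finite for all pairs with distribution $\mu$. This defines a critical order. The lower and upper strong converse exponents lie between the known formula and its restriction to subcritical orders, and a Baire-generic pair with distribution $\mu$ attains both bounds. For a fixed alternative hypothesis with symbol $0<r<1$ a.e., the formula holds for every null symbol if and only if $\log r(1-r)$ is integrable. It holds whenever one of the symbols is real analytic. In contrast, for every $\ep>0$ we give $C^\infty$ symbols on the chain for which the exponent is zero at every rate $\kappa$, while the formula gives at least $\kappa-\ep$.
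\end{abstract}

\section{Introduction}

Suppose that a system of fermions on the lattice $\bZ^\nu$ is in one of two known states, the \emph{null hypothesis} or the \emph{alternative hypothesis}. To find out which, we may measure a cube of $N=n^\nu$ sites, on which the two states have density operators $\rho_n$ and $\sigma_n$. A decision rule is specified by a \emph{test} $0\le T\le I$. It accepts a true null hypothesis with probability $\Tr\rho_nT$, and a false one with probability $\Tr\sigma_nT$. If the latter is forced below $e^{-N\kappa}$ with too large a rate $\kappa$, one expects the former to vanish exponentially. The speed of this decay is measured by
\begin{align}\label{scn}
sc_n(\kappa):=-\frac1N\log\max\left\{\Tr\rho_nT:\ 0\le T\le I,\ \Tr\sigma_nT\le e^{-N\kappa}\right\},\qquad\kappa\ge0.
\end{align}
The lower and upper \emph{strong converse exponents} are $\sci(\kappa):=\liminf_nsc_n(\kappa)$ and $\scs(\kappa):=\limsup_nsc_n(\kappa)$.

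For i.i.d.\ states, the exponents are positive exactly for the rates above the relative entropy \cite{HP,ON}. Their value was found in \cite{HK} for commuting states, and in \cite{Hayashi,MO1} in general. By \cite{MO1}, it is a Legendre-type transform of the sandwiched R\'enyi divergences $D_\alpha^*$, $\alpha>1$, of \cite{MDSFT,WWY}. Mosonyi and Ogawa \cite{MO2} extended this to two classes of correlated states, with regularized divergences in place of the single-copy ones.

The regularization can be evaluated in closed form for translation- and gauge-invariant quasi-free states. With one mode per site, two such states are given by measurable functions $q,r$ from the torus to $[0,1]$, their \emph{symbols}. Let $\mu$ be the joint distribution of $(q,r)$ under the normalized Lebesgue measure, and let
\begin{align}
d_\alpha(a\|b)&:=\frac1{\alpha-1}\log\left[a^\alpha b^{1-\alpha}+(1-a)^\alpha(1-b)^{1-\alpha}\right],
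\qquad D_\mu(\alpha):=\int d_\alpha\,d\mu,\label{Dmu}\\
H_\kappa^*(\mu,\gamma)&:=\sup_{1<\alpha<\gamma}\frac{\alpha-1}{\alpha}\left[\kappa-D_\mu(\alpha)\right]_+,
\qquad H_\kappa^*(\mu,1):=0.\label{Hmu}
\end{align}
Building on the Szeg\H o-type theorem of \cite{MHOF}, it was shown in \cite{MO2} that
\begin{align}\label{formula}
\sci(\kappa)=\scs(\kappa)=H_\kappa^*(\mu,\infty),\qquad\kappa\ge0,
\end{align}
provided that $c\le q,r\le1-c$ for some $c>0$. The formula has recently been extended to chains with several modes per site \cite{MZM}, under the same restriction on the symbols. It is also known that degenerate symbols can make the two states super-exponentially distinguishable \cite{BMMZ,MZM}. In those examples, however, the integrals $D_\mu(\alpha)$ are infinite, and all terms in \eqref{formula} vanish. They are therefore consistent with the view that the restriction in \cite{MO2} is merely technical.

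We show that the restriction cannot be dropped, and we find the weakest condition on $\mu$ that can replace it. In Definition \ref{def:J} we introduce an explicit integral $J_\mu(\alpha)$, and the \emph{critical order} $\alpha_c\in[1,\infty]$ at which it starts to diverge. Throughout, symbols are scalar, and the empty and the fully occupied state are excluded. The results are the following.
\begin{enumerate}
\item If $J_\mu(\alpha)<\infty$ then $\frac1ND_\alpha^*(\rho_n\|\sigma_n)\to D_\mu(\alpha)<\infty$ for every pair of symbols with distribution $\mu$. If $J_\mu(\alpha)=\infty$ then the limit is infinite for some such pair (Theorems \ref{thm:Renyi} and \ref{thm:sharp}).
\item For every pair of symbols and every $\kappa\ge0$,
\begin{align}\label{bounds}
H_\kappa^*(\mu,\alpha_c)\le\sci(\kappa)\le\scs(\kappa)\le H_\kappa^*(\mu,\infty).
\end{align}
For every $\mu$, the two outer inequalities are equalities for a Baire-generic pair with distribution $\mu$ (Theorems \ref{thm:bounds} and \ref{thm:sharp}). Thus \eqref{formula} holds for all these pairs if and only if $D_\mu(\alpha)=\infty$ for all $\alpha>\alpha_c$. Otherwise $sc_n(\kappa)$ generically has no limit at large rates.
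\item For a fixed $r$ with $0<r<1$ a.e., \eqref{formula} holds for every $q$ if and only if $r$ satisfies Szeg\H o's condition $\int\log r(1-r)>-\infty$ (Theorem \ref{thm:fixed}).
\item Formula \eqref{formula} holds if $q$ or $r$ is real analytic (Corollary \ref{cor:sufficient}). For $\nu=1$ we give explicit $C^\infty$ symbols for which $\sup_\alpha D_\mu(\alpha)$ is arbitrarily small, and yet $\scs(\kappa)=0$ at every rate (Theorem \ref{thm:smooth}).
\end{enumerate}
When the bounds in \eqref{bounds} differ, the exponents are not determined by $\mu$, and we do not give a formula for them that covers every individual pair.

The examples share one mechanism. A finite cube cannot resolve the fine structure of the symbols, and responds to their local averages. Since $d_\alpha$ is not convex for $\alpha>1$, averaging can increase $D_\mu(\alpha)$. A very small set on which $q\gg r$, spread finely over a larger set on which $r$ is nearly zero, acts as if $q\gg r$ held on the whole larger set. We show that the gain from averaging is unbounded when $J_\mu(\alpha)=\infty$, and that the non-commuting Toeplitz truncations gain nothing asymptotically when $J_\mu(\alpha)<\infty$.

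Section \ref{sec:prel} fixes the notation and states the results that we take from the literature. In Section \ref{sec:Renyi} we define the critical order, evaluate the regularized divergences below it, and estimate the effect of averaging above it. Section \ref{sec:sc} contains the results on the strong converse exponent, and Section \ref{sec:ex} two explicit examples. Auxiliary facts on quasi-free states and on rearrangements are proved in the Appendices.

\section{Preliminaries}\label{sec:prel}

Let $\bT:=[0,2\pi)^\nu$ be the torus. We write $|B|$ and $\int f$ for measure and integral with respect to its normalized Lebesgue measure. We use the conventions $0/0=0$, $0\cdot\infty=0$, and $a/0=\infty$ for $a>0$. Then $d_\alpha$ is non-negative and lower semicontinuous on $[0,1]^2$, and it increases with $\alpha$ to
$d_\infty(a\|b):=\log\max\{a/b,(1-a)/(1-b)\}$. For $a>0$,
\begin{align}\label{dlower}
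d_\alpha(a\|b)\ge\frac{\alpha}{\alpha-1}\log a-\log b.
\end{align}
The order $\alpha$ is always in $(1,\infty)$, and
\[
s:=\frac{\alpha-1}{\alpha}\in(0,1),\qquad N:=n^\nu.
\]

For $x\in\bT$, let $e_x\in\bC^N$ have the components $e^{-i\langle k,x\rangle}$, $k\in\{0,\ldots,n-1\}^\nu$. The Toeplitz matrix of a bounded measurable function $a$ is
\[
\T_n(a):=\int a(x)\,|e_x\rangle\langle e_x|.
\]
The map $\T_n$ is positive and unital, and $\Tr\T_n(a)=N\int a$. Via $v\mapsto\langle e_x,v\rangle$ we identify $\bC^N$ with a space of trigonometric polynomials in $L^2(\bT)$. Then $\T_n(a)$ is the compression of the multiplication by $a$ to this space.

By a \emph{symbol} we mean a measurable $q:\bT\to[0,1]$ with $0<\int q<1$. For symbols $q,r$ we put $Q_n:=\T_n(q)$ and $R_n:=\T_n(r)$. A non-zero trigonometric polynomial vanishes only on a null set, so $0<Q_n,R_n<I$. The quasi-free state with one-particle matrix $0<A<I$ has the density \cite{DFP}
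\[
\omega_A=\det(I-A)\,\F(\widehat A),\qquad\widehat A:=A(I-A)^{-1},\qquad\F(X):=\bigoplus_{k=0}^N\wedge^kX.
\]
Here $\F$ is multiplicative, and $\Tr\F(X)=\det(I+X)$. Our hypotheses are $\rho_n=\omega_{Q_n}$ and $\sigma_n=\omega_{R_n}$.

For $A\ge0$ and $B>0$, let $\Q_\alpha(A\|B):=\Tr(B^{-s/2}AB^{-s/2})^\alpha$. For states, $D_\alpha^*:=\frac1{\alpha-1}\log\Q_\alpha$. We write
\[
\D_n(\alpha):=\frac1ND_\alpha^*(\omega_{Q_n}\|\omega_{R_n}),
\]
and use $\D_n(\alpha|q\|r)$ and $sc_n(\kappa|q\|r)$ when the symbols need to be displayed. The divergence $D_\alpha^*$ is non-decreasing in $\alpha$ \cite{MDSFT} and non-increasing under channels, and $\Q_\alpha$ is jointly convex \cite{FL}. Monotonicity under binary measurements gives Nagaoka's bound (see \cite[Lemma IV.1]{MO2})
\begin{align}\label{oneshot}
sc_n(\kappa)\ge s\left[\kappa-\D_n(\alpha)\right]_+.
\end{align}
Applying Jensen's inequality to the pair $\big(a(x)|e_x\rangle\langle e_x|,\ r(x)|e_x\rangle\langle e_x|+\delta I\big)$, and letting $\delta\searrow0$, we obtain for every bounded measurable $a\ge0$ that
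\begin{align}\label{Jensen}
\Q_\alpha(\T_n(a)\|R_n)\le N\int a^\alpha r^{1-\alpha}.
\end{align}

Multiplying tests by constants shows that $sc_n$ is non-decreasing and $1$-Lipschitz in $\kappa$. In particular, our $\sci$ and $\scs$ agree with those of \cite{MO2}. We will also use the following robustness property.
\begin{itemize}
\item[(R)] If $e^{-\eta}\rho_n\le\rho_n'\le e^\eta\rho_n$ and $e^{-\eta}\sigma_n\le\sigma_n'\le e^\eta\sigma_n$, then replacing $(\rho_n,\sigma_n)$ by $(\rho_n',\sigma_n')$ changes $sc_n(\kappa)$ by at most $2\eta/N$, and $\D_n(\alpha)$ by at most $\frac{2\alpha-1}{\alpha-1}\eta/N$.
\end{itemize}
The first part follows by scaling the test by $e^{-\eta}$. The second holds because $\Q_\alpha$ increases in its first argument and decreases in its second.

We rely on two limit theorems.

\begin{lemma}[{\cite[Lemma 3.1]{MHOF}}]\label{lem:Szego}
For measurable $a_1,\ldots,a_k:\bT\to[0,1]$ and continuous $f_1,\ldots,f_k:[0,1]\to\bC$,
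\[
\lim_{n\to\infty}\frac1N\Tr f_1(\T_n(a_1))\cdots f_k(\T_n(a_k))=\int f_1(a_1)\cdots f_k(a_k).
\]
\end{lemma}

\begin{thm}[{\cite[Theorems V.3 and V.5]{MO2}}]\label{thm:MO}
If $c\le q,r\le1-c$ for some $c>0$, then $\D_n(\alpha)\to D_\mu(\alpha)$ for every $\alpha>1$, and \eqref{formula} holds.
\end{thm}

For a self-adjoint matrix $A$, $\{A<t\}$ is its spectral projection for $(-\infty,t)$. For any $N\times N$ matrix $A$ and $u\ge0$, let
\[
\lambda_u(A):=\min\{\|A-F\|:\ \rank F\le uN\}.
\]
For $u<1$ this is the $(\lfloor uN\rfloor+1)$-st largest singular value. It is monotone on positive semidefinite matrices, and has the following standard properties \cite{FK}:
\begin{gather*}
\lambda_{u+v}(A+B)\le\lambda_u(A)+\lambda_v(B),\qquad
\lambda_{u+v}(AB)\le\lambda_u(A)\lambda_v(B),\qquad
\lambda_u(A^*A)=\lambda_u(AA^*)=\lambda_u(A)^2,\\
uN\,\lambda_u(A)^p\le\Tr|A|^p\quad(p>0),\qquad
\frac1N\log|\det A|=\int_0^1\log\lambda_u(A)\,du.
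\end{gather*}

\section{R\'enyi divergences and the critical order}\label{sec:Renyi}

\subsection{Definitions and first properties}

\begin{definition}\label{def:J}
For symbols $q,r$ with joint distribution $\mu$, and $t\in[0,1]$, let
\begin{align}\label{G}
G_\alpha(t|q\|r):=\inf\left\{G\ge1:\ \int q\,\min\left\{\frac qr,\Big(\frac Gt\Big)^{1/\alpha}\right\}^{\alpha-1}\le G\right\},
\end{align}
where $\inf\emptyset:=\infty$. Define
\begin{align}
J_\mu(\alpha)&:=\int\log G_\alpha\big(r(x)\,|\,q\|r\big)+\int\log G_\alpha\big(1-r(x)\,|\,1-q\|1-r\big),\label{J}\\
\alpha_c&:=\inf\{\alpha>1:\ J_\mu(\alpha)=\infty\},\nonumber
\end{align}
where the integrals in \eqref{J} are over $x\in\bT$.
\end{definition}

These quantities depend only on $\mu$. We abbreviate $G_\alpha(t):=G_\alpha(t|q\|r)$. For $t>0$, the integral in \eqref{G} divided by $G$ is continuous and non-increasing both in $G$ and in $t$, and it is at most $G^{-1/\alpha}t^{-s}$. Hence the infimum is attained whenever it is finite, $G_\alpha$ is non-increasing, and
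\begin{align}\label{Gbounds}
G_\alpha(t)\le t^{1-\alpha},\qquad
G_\alpha(t)\le G_\alpha(0)=\max\Big\{1,\int q^\alpha r^{1-\alpha}\Big\}.
\end{align}
Thus $J_\mu(\alpha)<\infty$ is a common weakening of Szeg\H o's condition on $r$ and of a moment condition on the ratios $q/r$ and $(1-q)/(1-r)$.

If the first integral in \eqref{J} is finite, then either $|\{r=0\}|=0$ or $G_\alpha(0)<\infty$. In both cases $q=0$ a.e.\ on $\{r=0\}$. Likewise, finiteness of the second integral implies $q=1$ a.e.\ on $\{r=1\}$.

We will use the quantile function $t(u):=\sup\{t\in[0,1]:|\{r<t\}|\le u\}$, $u\in(0,1)$. It is non-decreasing, has the same distribution as $r$, and satisfies $|\{r<t(u)\}|\le u$.

For $f:(1,\infty)\to[0,\infty]$, let $H_\kappa^*(f):=\sup_{\alpha>1}\frac{\alpha-1}\alpha[\kappa-f(\alpha)]_+$. This is $1$-Lipschitz in $\kappa$, and so is $H^*_\kappa(\mu,\gamma)$. Since $D_\mu$ is non-decreasing, the supremum in \eqref{Hmu} does not change if it is restricted to rational $\alpha$, or if a finite endpoint $\alpha=\gamma$ is included.

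\begin{lemma}\label{lem:H}
Let $f,f_j:(1,\infty)\to[0,\infty]$, where every $f_j$ is non-decreasing and $\liminf_jf_j\ge f$ pointwise. Then $\limsup_jH_\kappa^*(f_j)\le H_\kappa^*(f)$.
\end{lemma}
\begin{proof}
Fix $m\ge2$, and define $\alpha_i$ by $(\alpha_i-1)/\alpha_i=i/m$. Rounding $s$ down to a multiple of $1/m$ gives
\[
H_\kappa^*(f_j)\le\frac\kappa m+\max_{0<i<m}\frac im\left[\kappa-f_j(\alpha_i)\right]_+.
\]
Let $j\to\infty$, and then $m\to\infty$.
\end{proof}

\subsection{Bounds from a part of the symbols}

One half of Theorem \ref{thm:MO} survives without any assumption. We need it in a form that is uniform in the values of the symbols outside a given set.

\begin{lemma}\label{lem:local}
Let $B\subseteq\bT$ and $q_0,r_0:B\to[0,1]$ be measurable, and let $D_B(\alpha):=\int_Bd_\alpha(q_0\|r_0)$. Let $\E$ be the set of pairs of symbols that extend $(q_0,r_0)$. For every $\alpha>1$ and $\kappa\ge0$,
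\begin{align*}
\liminf_{n\to\infty}\inf_{(q,r)\in\E}\D_n(\alpha|q\|r)\ge D_B(\alpha),\qquad
\limsup_{n\to\infty}\sup_{(q,r)\in\E}sc_n(\kappa|q\|r)\le H_\kappa^*(D_B).
\end{align*}
\end{lemma}
\begin{proof}
Fix $\theta\in(0,1)$, and let $c:=(1-\theta)/2$ and $X:=\theta^{1/2}\T_n(\one_B)$. By Lemma \ref{lem:channel} there is a channel that maps every $\omega_A$ to $\omega_{A'}$, where $A':=I/2+X(A-I/2)X$. Note that $cI\le A'\le(1-c)I$. Define
\[
q_\theta:=\tfrac12+\theta\one_B(q_0-\tfrac12),\qquad r_\theta:=\tfrac12+\theta\one_B(r_0-\tfrac12).
\]
These symbols take values in $[c,1-c]$.

Let $(q,r)\in\E$ and $a:=q-1/2$. Let $P$ be the projection of $L^2(\bT)$ onto $\bC^N$, and regard functions as multiplication operators. Then
\[
Q_n'-\T_n(q_\theta)=-\theta\left[P\one_BP^\perp aP\one_BP+P\one_BaP^\perp\one_BP\right].
\]
As $|a|\le1/2$, the Hilbert--Schmidt norm of this matrix is at most $\|P^\perp\one_BP\|_2$. By Lemma \ref{lem:Szego},
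\[
\|P^\perp\one_BP\|_2^2=\Tr\left[\T_n(\one_B)-\T_n(\one_B)^2\right]=o(N).
\]
Hence $\|Q_n'-\T_n(q_\theta)\|_1=o(N)$ uniformly on $\E$, and the same holds for $R_n'-\T_n(r_\theta)$. Monotonicity under channels, Lemma \ref{lem:compare} and (R) now give, uniformly on $\E$,
\[
\D_n(\alpha|q\|r)\ge\D_n(\alpha|q_\theta\|r_\theta)-o(1),\qquad
sc_n(\kappa|q\|r)\le sc_n(\kappa|q_\theta\|r_\theta)+o(1).
\]
By Theorem \ref{thm:MO}, the right-hand sides converge to $f_\theta(\alpha):=\int_Bd_\alpha(q_\theta\|r_\theta)$ and $H_\kappa^*(f_\theta)$, respectively. Fatou's lemma and the lower semicontinuity of $d_\alpha$ yield $\liminf_{\theta\nearrow1}f_\theta\ge D_B$. Lemma \ref{lem:H} completes the proof.
\end{proof}

\subsection{Asymptotic R\'enyi divergences}

For the opposite inequality we have to control the small eigenvalues of $R_n$ relative to $Q_n$. We split $q$ according to the size of $q/r$, as in real interpolation \cite{BL}, at a level that depends on which singular value is being estimated.

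\begin{lemma}\label{lem:tail}
Assume that the first integral in \eqref{J} is finite, and let $K_n:=R_n^{-s/2}\T_n(|q-r|)R_n^{-s/2}$.
\begin{itemize}
\item[(a)] There is a non-increasing $\Phi:(0,1)\to[1,\infty)$ with $\int_0^1\log\Phi<\infty$, such that $\lambda_u(K_n)\le\Phi(u)$ for all $n$ and $u\in(0,1)$.
\item[(b)] With $\Pi_{n,\ep}:=\{R_n<\ep\}$, we have $\lim_{\ep\searrow0}\sup_n\lambda_u(\Pi_{n,\ep}K_n\Pi_{n,\ep})=0$ for every $u>0$.
\end{itemize}
\end{lemma}
\begin{proof}
The function $g(u):=G_\alpha(t(u))$ is non-increasing and $\int_0^1\log g<\infty$, so $g$ is finite on $(0,1)$. Fix $u\in(0,1)$, write $t=t(u)$ and $g=g(u)$, and let $E:=\{q/r>(g/t)^{1/\alpha}\}$. If $t=0$ then $E$ is empty, and the terms below that contain $t^{-s}$ are to be omitted. By \eqref{G},
\begin{align}\label{split}
\int_{E^c}q^\alpha r^{1-\alpha}\le g,\qquad t^{-s}\int_Eq\le g^{1/\alpha}.
\end{align}

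Write $K(a):=R_n^{-s/2}\T_n(a)R_n^{-s/2}$, and let $0\le a\le q$ be measurable. By \eqref{Jensen},
\[
\lambda_u(K(a\one_{E^c}))^\alpha\le\frac1u\int_{E^c}a^\alpha r^{1-\alpha}.
\]
For $t>0$, let $P:=\{R_n<t/2\}$. From $r\ge t-t\one_{\{r<t\}}$ we get
\[
\tfrac t2\Tr P\ge\Tr PR_n\ge t\Tr P-tuN,
\]
and hence $\Tr P\le2uN$. With $Z:=\T_n(a\one_E)^{1/2}$, the matrix $K(a\one_E)$ has the same eigenvalues as
$ZR_n^{-s}PZ+ZR_n^{-s}(I-P)Z$. The first summand has rank at most $2uN$. The second is positive semidefinite, with trace at most $2t^{-s}N\int_Ea$. Therefore $\lambda_{3u}(K(a\one_E))\le2u^{-1}t^{-s}\int_Ea$. Together these estimates give, for every $n$,
\begin{align}\label{key}
\lambda_{4u}(K(a))\le\frac1u\left[\Big(\int_{E^c}a^\alpha r^{1-\alpha}\Big)^{1/\alpha}+2t^{-s}\int_Ea\right].
\end{align}

We have $|q-r|\le q+r$ and $K(r)=R_n^{1-s}\le I$. Thus \eqref{split} and \eqref{key} with $a=q$ give $\lambda_{4u}(K_n)\le4g(u)/u$. This proves (a) with $\Phi(u):=16g(u/4)/u$.

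For (b), let $L\ge1$ and $a_L:=q\one_{\{q>Lr\}}$. Then $|q-r|\le Lr+a_L$, and so
\[
\lambda_{4u}(\Pi_{n,\ep}K_n\Pi_{n,\ep})\le L\ep^{1-s}+\lambda_{4u}(K(a_L)).
\]
Since $q=0$ a.e.\ on $\{r=0\}$, we have $a_L\to0$ a.e.\ as $L\to\infty$. By \eqref{split}, \eqref{key} and dominated convergence, the last term tends to $0$ uniformly in $n$. Let first $\ep\searrow0$, and then $L\to\infty$.
\end{proof}

In the next proof we approximate matrices up to errors of small rank plus small norm. This is a standard method for Toeplitz-like sequences; see \cite{GS}.

\begin{thm}\label{thm:Renyi}
Let $q,r$ be symbols with joint distribution $\mu$, and let $\alpha>1$. Then $\liminf_n\D_n(\alpha)\ge D_\mu(\alpha)$. If $J_\mu(\alpha)<\infty$, then
\[
\lim_{n\to\infty}\D_n(\alpha)=D_\mu(\alpha)<\infty.
\]
\end{thm}
\begin{proof}
The first assertion is Lemma \ref{lem:local} with $B=\bT$. Assume now that $J_\mu(\alpha)<\infty$. Then $q=r$ a.e.\ on $\{r\in\{0,1\}\}$, and Lemma \ref{lem:tail} applies both to $(q,r)$ and to $(1-q,1-r)$.

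\emph{Step 1: a determinant of a matrix that is affine in $Q_n$.}
Let $\zeta$ be a rotation-invariant complex random variable with $\Prob(|\zeta|>y)=1/(1+y^\alpha)$. Then $\Exp\log(1+|\zeta|)<\infty$. For $a,b\ge0$, not both zero,
\begin{align}\label{zeta}
\alpha\Exp\log|a+\zeta b|=\alpha\Exp\log\max\{a,|\zeta|b\}=\log(a^\alpha+b^\alpha).
\end{align}
The first equality is Jensen's formula. For $a=1$ and $b>0$, the second reads
$\alpha\int_{1/b}^\infty\frac{dy}{y(1+y^\alpha)}=\log(1+b^\alpha)$, and the other cases follow by scaling and taking limits.

Let $W_n:=\widehat Q_n^{1/2}\widehat R_n^{-s}\widehat Q_n^{1/2}$. The form of the densities gives, as in \cite{MO2},
\[
\Q_\alpha(\omega_{Q_n}\|\omega_{R_n})=\det(I-Q_n)^\alpha\det(I-R_n)^{-s\alpha}\det(I+W_n^\alpha).
\]
Apply \eqref{zeta} to the eigenvalues of $W_n$, and use $\det(I+zW_n)=\det(I+z\widehat Q_n\widehat R_n^{-s})$. This yields
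\begin{align}\label{linear}
s\,\D_n(\alpha)=\Exp\frac1N\log\left|\det\left[(I-Q_n)(I-R_n)^{-s}+\zeta Q_nR_n^{-s}\right]\right|.
\end{align}
For $z\in\bC$, define the functions
\[
w(b):=b^{-s}+(1-b)^{-s},\qquad f_z(b):=(1-b)^{1-s}+zb^{1-s},\qquad h_z(b):=\frac{z(1-b)^s-b^s}{(1-b)^s+b^s}.
\]
The last two are continuous on $[0,1]$, and bounded in modulus by $1+|z|$. For $\zeta=z$, the matrix in \eqref{linear} equals $f_z(R_n)+(Q_n-R_n)w(R_n)h_z(R_n)$. It is similar to
\[
M_n(z):=f_z(R_n)+Y_nh_z(R_n),\qquad Y_n:=w(R_n)^{1/2}(Q_n-R_n)w(R_n)^{1/2}.
\]

\emph{Step 2: domination.}
Let $\Delta_n:=\T_n(|q-r|)$. Since $-\Delta_n\le Q_n-R_n\le\Delta_n$, we can write $Q_n-R_n=\Delta_n^{1/2}C_n\Delta_n^{1/2}$ with $\|C_n\|\le1$. Hence $Y_n=X_n^*C_nX_n$, where $X_n:=\Delta_n^{1/2}w(R_n)^{1/2}$. We have
\[
X_nX_n^*=\Delta_n^{1/2}R_n^{-s}\Delta_n^{1/2}+\Delta_n^{1/2}(I-R_n)^{-s}\Delta_n^{1/2}.
\]
The two summands have the same eigenvalues as the matrices $K_n$ for $(q,r)$ and for $(1-q,1-r)$. Let $\Psi$ be the sum of the two corresponding functions from Lemma \ref{lem:tail}(a). Then $\int_0^1\log\Psi<\infty$, and for all $n$ and $u\in(0,1)$,
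\begin{align}\label{dom}
\lambda_{2u}(X_n)^2\le\Psi(u),\qquad\lambda_u(M_n(z))\le(1+|z|)\big(1+\Psi(u/4)\big).
\end{align}

\emph{Step 3: the limit distribution of the singular values.}
Fix $z$. For $0<\ep<1/2$, the function $w_\ep:=\min\{w,w(\ep)\}$ is continuous on $[0,1]$, and equals $w$ on $[\ep,1-\ep]$. Define $X_{n,\ep}$, $Y_{n,\ep}$ and $M_{n,\ep}(z)$ as above, with $w_\ep$ in place of $w$. We have
\[
\big(w(b)^{1/2}-w_\ep(b)^{1/2}\big)^2\le2b^{-s}\one_{\{b<\ep\}}+2(1-b)^{-s}\one_{\{1-b<\ep\}}.
\]
Inserting this into $(X_n-X_{n,\ep})(X_n-X_{n,\ep})^*$, we get from Lemma \ref{lem:tail}(b) that $\sup_n\lambda_u(X_n-X_{n,\ep})\to0$ as $\ep\searrow0$, for every $u>0$. Moreover, $\lambda_u(X_{n,\ep})\le\lambda_u(X_n)$ is bounded in $n$ by \eqref{dom}, and
\[
Y_n-Y_{n,\ep}=(X_n-X_{n,\ep})^*C_nX_n+X_{n,\ep}^*C_n(X_n-X_{n,\ep}).
\]
Consequently, for every $u>0$ and all small enough $\ep$, we have $\sup_n\lambda_u(M_n(z)-M_{n,\ep}(z))\le u$. For such $\ep$, the empirical singular value distributions of $M_n(z)$ and $M_{n,\ep}(z)$ are within L\'evy distance $u$ of each other, for every $n$.

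For fixed $\ep$, the matrices $M_{n,\ep}(z)$ are uniformly bounded, and Lemma \ref{lem:Szego} applies to all moments of $M_{n,\ep}(z)^*M_{n,\ep}(z)$. Thus their singular value distributions converge weakly to the distribution of $|f_z(r)+(q-r)w_\ep(r)h_z(r)|$. Since $q=r$ a.e.\ on $\{r\in\{0,1\}\}$, this function converges a.e.\ to $|m_z|$ as $\ep\searrow0$, where
\[
m_z:=(1-q)(1-r)^{-s}+zqr^{-s}.
\]
It follows that the singular value distribution of $M_n(z)$ converges weakly to the distribution of $|m_z|$. Equivalently, $u\mapsto\lambda_u(M_n(z))$ converges a.e.\ on $(0,1)$ to the decreasing rearrangement of $|m_z|$.

\emph{Step 4: conclusion.}
By \eqref{dom}, the functions $\log\lambda_u(M_n(\zeta))$ have a common non-negative majorant that is integrable in $(u,\zeta)$. In particular, $\Exp\int\log^+|m_\zeta|<\infty$. The reverse Fatou lemma, Fubini's theorem and \eqref{zeta} give
\[
\limsup_{n\to\infty}s\,\D_n(\alpha)\le\Exp\int\log|m_\zeta|
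=\frac1\alpha\int\log\left[(1-q)^\alpha(1-r)^{1-\alpha}+q^\alpha r^{1-\alpha}\right]=sD_\mu(\alpha),
\]
and this value is finite.
\end{proof}

\subsection{The effect of averaging}

We denote the coordinates on $[0,1]^2$ by $(a,b)$. For a non-zero finite measure $\beta$ on $[0,1]^2$, with total mass $\|\beta\|$ and barycenter $(\bar a,\bar b)$, let
\[
V_\alpha(\beta):=\|\beta\|\,d_\alpha(\bar a\|\bar b).
\]
This is non-negative and positively homogeneous in $\beta$.

\begin{lemma}\label{lem:coarse}
If $J_\mu(\alpha)=\infty$, then for every $L<\infty$ there is a finite decomposition $\mu=\sum_i\mu_i$ into non-zero measures such that $\sum_iV_\alpha(\mu_i)\ge L$.
\end{lemma}
\begin{proof}
By the symmetry $(a,b)\mapsto(1-a,1-b)$, we may assume that the first integral in \eqref{J} diverges. As $V_\alpha\ge0$, it is enough to find such $\mu_i$ with $\sum_i\mu_i\le\mu$.

First let $t\in[0,1]$ and $1\le G<G_\alpha(t)$, and let $\beta$ be a probability measure on $\{b\le t\}$. We claim that there are finitely many non-zero measures $\mu_k$ with
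\begin{align}\label{claim}
\sum_k\mu_k\le\mu+\beta,\qquad(\alpha-1)\sum_kV_\alpha(\mu_k)\ge\log G-2\alpha\log2.
\end{align}
There is an $\ell\in(0,\infty)$ such that
\[
\ell^\alpha t\le G,\qquad\int a\min\{a/b,\ell\}^{\alpha-1}d\mu>G.
\]
Indeed, for $t>0$ take $\ell=(G/t)^{1/\alpha}$, and for $t=0$ use monotone convergence. Let $\ell_k:=2^{-k}\ell$. Partition $\{a>0\}$ into $A_1:=\{a/b>\ell_1\}$ and $A_k:=\{\ell_k<a/b\le2\ell_k\}$, $k\ge2$, and put $a_k:=\int_{A_k}a\,d\mu$. On $A_k$ we have $\min\{a/b,\ell\}\le2\ell_k$. So we can keep finitely many indices $k$, all with $a_k>0$, such that
\[
Z:=\sum_ka_k\ell_k^{\alpha-1}>2^{1-\alpha}G.
\]
Define $\pi_k:=a_k\ell_k^{\alpha-1}/Z$ and $\mu_k:=\mu|_{A_k}+\pi_k\beta$. Since $\ell_k^\alpha t\le2^{-\alpha}G\le Z$, we have $\pi_kt\le a_k/\ell_k$. Hence $\int a\,d\mu_k\ge a_k$ and $\int b\,d\mu_k\le2a_k/\ell_k$. The barycenter of $\mu_k$ therefore satisfies
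\[
\bar a^\alpha\bar b^{1-\alpha}\ge2^{1-\alpha}Z\pi_k/\|\mu_k\|.
\]
Using first $\|\mu_k\|\ge\pi_k$ and $d_\alpha\ge0$, and then $\sum_k\|\mu_k\|\le2$ and the concavity of the logarithm, we get
\[
(\alpha-1)\sum_kV_\alpha(\mu_k)\ge\sum_k\pi_k\log\frac{2^{1-\alpha}Z\pi_k}{\|\mu_k\|}\ge\log(2^{-\alpha}Z).
\]
This proves \eqref{claim}.

Now let $t_j:=t(2^{-j})$, $j\ge1$. By monotonicity,
\begin{align}\label{diverge}
\sum_{j\ge1}2^{-j}\log G_\alpha(t_j)\ge\int_0^1\log G_\alpha(t(u))\,du=\infty.
\end{align}
Realize $\mu$ as the distribution of a random point $(a,b)$ with $b=t(U)$, where $U$ is uniform on $(0,1)$. Let $\beta_j$ be its conditional distribution given $2^{-j-1}<U\le2^{-j}$. Then $\beta_j$ lives on $\{b\le t_j\}$, and $\sum_j2^{-j-1}\beta_j\le\mu$. Hence
\[
\sum_{j\ge1}2^{-j-2}(\mu+\beta_j)\le\mu.
\]
By \eqref{diverge}, we can choose finitely many indices $j$, and numbers $1\le G_j<G_\alpha(t_j)$, so that $\sum_j2^{-j}\log G_j$ is as large as we wish. Apply \eqref{claim} to each triple $(t_j,G_j,\beta_j)$, and multiply the resulting measures by $2^{-j-2}$.
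\end{proof}

\section{The strong converse exponent}\label{sec:sc}

\begin{thm}\label{thm:bounds}
For symbols $q,r$ with joint distribution $\mu$, and every $\kappa\ge0$,
\[
H_\kappa^*(\mu,\alpha_c)\le\sci(\kappa)\le\scs(\kappa)\le H_\kappa^*(\mu,\infty).
\]
\end{thm}
\begin{proof}
For $1<\alpha<\alpha_c$ we have $J_\mu(\alpha)<\infty$, so the first inequality follows from \eqref{oneshot} and Theorem \ref{thm:Renyi}. The last one is Lemma \ref{lem:local} with $B=\bT$.
\end{proof}

\begin{cor}\label{cor:sufficient}
Each of the following conditions on the symbols implies \eqref{formula}:
\begin{itemize}
\item[(a)] $\int\log r(1-r)>-\infty$;
\item[(b)] $\int\log q(1-q)>-\infty$;
\item[(c)] $\int\left[q^\alpha r^{1-\alpha}+(1-q)^\alpha(1-r)^{1-\alpha}\right]<\infty$ for every $\alpha>1$;
\item[(d)] $q$ or $r$ is real analytic on the torus.
\end{itemize}
\end{cor}
\begin{proof}
By \eqref{Gbounds}, both (a) and (c) imply $\alpha_c=\infty$. If (b) holds and (a) fails, then $D_\mu\equiv\infty$ by \eqref{dlower}, applied to $(q,r)$ or to $(1-q,1-r)$. Both bounds in Theorem \ref{thm:bounds} then vanish. Finally, (d) implies (a) or (b), because $\log|f|$ is integrable for every non-zero real analytic function $f$ on the torus.
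\end{proof}

\subsection{Symbols with a given joint distribution}

Let $\mu$ be a probability measure on $[0,1]^2$ with barycenter in $(0,1)^2$. Let $\X_\mu$ be the set of pairs of symbols with joint distribution $\mu$. It is a non-empty closed subset of $L^1(\bT)\times L^1(\bT)$, and hence a complete metric space.

\begin{thm}\label{thm:sharp}
For every such $\mu$, and in every dimension $\nu$, the following hold.
\begin{itemize}
\item[(i)] For a dense set of pairs in $\X_\mu$, we have $\D_n(\alpha)\to\infty$ for every $\alpha$ with $J_\mu(\alpha)=\infty$, and
\[
\sci(\kappa)=\scs(\kappa)=H_\kappa^*(\mu,\alpha_c),\qquad\kappa\ge0.
\]
\item[(ii)] For all pairs in a dense $G_\delta$ subset of $\X_\mu$,
\[
\sci(\kappa)=H_\kappa^*(\mu,\alpha_c),\qquad\scs(\kappa)=H_\kappa^*(\mu,\infty),\qquad\kappa\ge0.
\]
\end{itemize}
\end{thm}
\begin{proof}
If $\alpha_c=\infty$, both assertions follow from Theorem \ref{thm:bounds}. Otherwise choose a non-increasing sequence $\alpha_j\to\alpha_c$ with $J_\mu(\alpha_j)=\infty$. If $\alpha_c>1$ and $J_\mu(\alpha_c)=\infty$, we take $\alpha_j=\alpha_c$ for all $j$. Let $\kappa_1,\kappa_2,\ldots$ enumerate the positive rationals.

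(i) Let $(q',r')\in\X_\mu$ and $\ep\in(0,1)$. Partition $[0,1]^2$ into finitely many Borel sets $C$ of $\ell^1$-diameter at most $\ep$. For each $C$ with $\mu(C)>0$, take a subset of $\{(q',r')\in C\}$ of measure $(1-\ep)\mu(C)$, and define $(q,r)$ on it with distribution $\mu(\,\cdot\,|C)$. The union $I_0$ of these subsets has measure $1-\ep$, and $(q,r)$ has distribution $\mu$ on it. Every extension of $(q,r)$ to $\bT$ with values in $[0,1]^2$ is within distance $3\ep$ of $(q',r')$.

Partition the rest of $\bT$ into sets $I_j$ of measure $\ep2^{-j}$, $j\ge1$. By Lemma \ref{lem:coarse}, there are finite decompositions $\mu=\sum_i\mu_{j,i}$ with $\sum_iV_{\alpha_j}(\mu_{j,i})>j/|I_j|$. Partition $I_j$ into sets $I_{j,i}$ of measure $|I_j|\,\|\mu_{j,i}\|$. On $I_{j,i}$, let $(\bar q,\bar r)$ be the barycenter of $\mu_{j,i}$. Then
\begin{align}\label{large}
\int_{I_j}d_{\alpha_j}(\bar q\|\bar r)>j.
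\end{align}

We define $(q,r)$ on $I_1,I_2,\ldots$, together with integers $1=n_1<n_2<\ldots$, by recursion. Let $j\ge2$, and assume that $(q,r)$ is defined on $I_0\cup\ldots\cup I_{j-2}$. Let
\[
B_j:=I_0\cup\ldots\cup I_{j-2}\cup I_j.
\]
On $B_j$, consider the pair that equals $(\bar q,\bar r)$ on $I_j$ and $(q,r)$ elsewhere. By Lemma \ref{lem:local} and \eqref{large}, there is an $n_j>n_{j-1}$ such that all pairs of symbols extending it satisfy
\begin{align}\label{stage}
\D_n(\alpha_j)\ge j,\qquad sc_n(\kappa_l)\le H_{\kappa_l}^*(D_{B_j})+1/j\quad(1\le l\le j),
\end{align}
for every $n\ge n_j$. Then define $(q,r)$ on each $I_{j-1,i}$ by Lemma \ref{lem:hide}, with $n=n_j$ and the distribution $\mu_{j-1,i}/\|\mu_{j-1,i}\|$.

The resulting pair has distribution $\mu$ on every $I_j$, so it belongs to $\X_\mu$. For $n\le n_{j+1}$, replacing it by $(\bar q,\bar r)$ on $I_j$ changes neither $Q_n$ nor $R_n$. Hence $(q,r)$ itself satisfies \eqref{stage} for $n_j\le n\le n_{j+1}$.

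If $J_\mu(\alpha)=\infty$, then $\alpha\ge\alpha_j$ for all large $j$, and thus $\D_n(\alpha)\to\infty$. Next,
$D_{B_j}(\alpha)\ge|I_0\cup\ldots\cup I_{j-2}|\,D_\mu(\alpha)$, so $\liminf_jD_{B_j}(\alpha)\ge D_\mu(\alpha)$ for every $\alpha$. By \eqref{large}, $D_{B_j}(\alpha)\to\infty$ for $\alpha>\alpha_c$. Lemma \ref{lem:H} and \eqref{stage} now give $\scs(\kappa)\le H_\kappa^*(\mu,\alpha_c)$ for positive rational $\kappa$, and by continuity for all $\kappa\ge0$. Theorem \ref{thm:bounds} gives the matching lower bound.

(ii) For $m\in\bN$, rational $\kappa>0$, and rational $\alpha>1$ with $D_\mu(\alpha)<\infty$, define
\begin{align*}
\mathcal U_{\kappa,m}&:=\{(q,r)\in\X_\mu:\ sc_n(\kappa)<H_\kappa^*(\mu,\alpha_c)+1/m\text{ for some }n\ge m\},\\
\mathcal W_{\alpha,m}&:=\{(q,r)\in\X_\mu:\ \D_n(\alpha)<D_\mu(\alpha)+1/m\text{ for some }n\ge m\}.
\end{align*}
For fixed $n$, the matrices $Q_n,R_n$ depend continuously on the pair. By Lemma \ref{lem:compare} and (R), so do $sc_n(\kappa)$ and $\D_n(\alpha)$. Hence these sets are open. By (i), $\mathcal U_{\kappa,m}$ is dense.

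To see that $\mathcal W_{\alpha,m}$ is dense, let $(q,r)\in\X_\mu$. Since $D_\mu(\alpha)<\infty$, we have $q=r$ a.e.\ on $\{r\in\{0,1\}\}$. Let $B_c':=\{0<\min\{r,1-r\}<c\}$. If $|B_c'|=0$ for some $c>0$, then $q/r$ and $(1-q)/(1-r)$ are essentially bounded, and $(q,r)\in\mathcal W_{\alpha,m}$ by \eqref{Gbounds} and Theorem \ref{thm:Renyi}.

Otherwise fix $c_0>0$ such that $\{c_0\le r\le1-c_0\}$ has positive measure. For small $c<c_0$, choose a subset $B_c''$ of it with $|B_c''|=|B_c'|$, and let $B:=B_c'\cup B_c''$. Note that $|B|\to0$ as $c\searrow0$. Replace $q$ and $r$ on $B$ by their averages over $B$. The average of $r$ lies in $[c_0/2,1-c_0/2]$, so both ratios are essentially bounded for the new pair. By Theorem \ref{thm:Renyi}, the new pair satisfies
\[
\lim_{n\to\infty}\D_n(\alpha)\le D_\mu(\alpha)+|B|\log(2/c_0).
\]
If $c$ is small, it therefore has $\D_n(\alpha)<D_\mu(\alpha)+1/m$ for some $n\ge m$. By Lemma \ref{lem:hide}, we can restore the original distribution on $B$ without changing the two Toeplitz matrices for this $n$. The result is an element of $\mathcal W_{\alpha,m}$ within distance $2|B|$ of $(q,r)$.

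By Baire's theorem, the intersection of all the sets $\mathcal U_{\kappa,m}$ and $\mathcal W_{\alpha,m}$ is a dense $G_\delta$. On it, $\sci(\kappa)\le H_\kappa^*(\mu,\alpha_c)$ for every $\kappa$. By \eqref{oneshot}, also $\scs(\kappa)\ge\frac{\alpha-1}\alpha[\kappa-D_\mu(\alpha)]_+$ for every rational $\alpha>1$, that is, $\scs(\kappa)\ge H_\kappa^*(\mu,\infty)$. Theorem \ref{thm:bounds} gives the opposite inequalities.
\end{proof}

\begin{cor}\label{cor:iff}
Let $\mu$ be as above.
\begin{itemize}
\item[(a)] For $\alpha>1$, $\limsup_n\D_n(\alpha)$ is finite for all pairs in $\X_\mu$ if and only if $J_\mu(\alpha)<\infty$. In particular, $J_\mu(\alpha)=\infty$ for every $\alpha>\alpha_c$.
\item[(b)] Formula \eqref{formula} holds for all pairs in $\X_\mu$ if and only if $D_\mu(\alpha)=\infty$ for every $\alpha>\alpha_c$.
\end{itemize}
\end{cor}
\begin{proof}
Part (a) follows from Theorems \ref{thm:Renyi} and \ref{thm:sharp}(i), and the monotonicity of $\D_n$ in $\alpha$. By Theorems \ref{thm:bounds} and \ref{thm:sharp}, \eqref{formula} holds on all of $\X_\mu$ exactly when $H_\kappa^*(\mu,\alpha_c)=H_\kappa^*(\mu,\infty)$ for every $\kappa$. This is the case if $D_\mu=\infty$ above $\alpha_c$. If instead $D_\mu(\alpha)<\infty$ for some $\alpha>\alpha_c$, then for large $\kappa$,
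\[
H_\kappa^*(\mu,\infty)\ge(1-1/\alpha)(\kappa-D_\mu(\alpha))>(1-1/\alpha_c)\kappa\ge H_\kappa^*(\mu,\alpha_c).\qedhere
\]
\end{proof}

\subsection{A fixed alternative hypothesis}

The construction above rearranges both symbols. We now keep $r$ fixed, and assume that $0<r<1$ a.e. This means that $r=1/(1+e^h)$ is the symbol of a temperature state, with a real measurable one-particle energy $h$ in units of the temperature. Szeg\H o's condition on $r$ is then equivalent to $h\in L^1(\bT)$.

\begin{thm}\label{thm:fixed}
Let $0<r<1$ a.e. If $\int\log r(1-r)>-\infty$, then \eqref{formula} holds for every symbol $q$. Otherwise, for every $\ep>0$ there is a symbol $q$ with $0<q<1$ a.e.\ such that
\begin{align}\label{failure}
\int d_\infty(q\|r)\le\ep,\qquad\scs(\kappa)=0\ \text{ for all }\kappa\ge0,\qquad\lim_{n\to\infty}\D_n(\alpha)=\infty\ \text{ for all }\alpha>1.
\end{align}
For this $q$, the right-hand side of \eqref{formula} is at least $\kappa-\ep$.
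\end{thm}
\begin{proof}
The first assertion is Corollary \ref{cor:sufficient}(a). For the second, we may assume that $\ep<1$ and $\int\log r=-\infty$; the other case is symmetric.

Choose successively disjoint sets $I_j\subseteq\{r<1/2\}$, $j\ge1$, with
\[
|I_j|\le2^{-j},\qquad\int_{I_j}\log(1/r)=j.
\]
This is possible because $|\{r<c\}|\to0$ as $c\searrow0$, while the a.e.\ finite function $\log(1/r)$ has infinite integral over $\{r<c\}\setminus(I_1\cup\ldots\cup I_{j-1})$ for every $c>0$.

Let $\delta_j:=\ep2^{-j}/j$. On $I_j$, put $\bar q:=r+\delta_j(1/2-r)\ge\delta_j/2$. By \eqref{dlower}, for every $\alpha>1$,
\[
f_j(\alpha):=\int_{I_j}d_\alpha(\bar q\|r)\ge j-\frac\alpha{\alpha-1}2^{-j}\log\frac2{\delta_j}\ \longrightarrow\ \infty.
\]
Hence $H_\kappa^*(f_j)\to0$ for every $\kappa$, by Lemma \ref{lem:H}. By Lemma \ref{lem:local}, there are $n_1<n_2<\ldots$ such that every pair of symbols that equals $(\bar q,r)$ on $I_j$ satisfies
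\begin{align}\label{stage2}
sc_n(\kappa)\le H_\kappa^*(f_j)+1/j,\qquad n\ge n_j,\quad\kappa\in\{1,\ldots,j\}.
\end{align}

Apply Lyapunov's theorem \eqref{Lyapunov} on $I_j$, with $\delta=\delta_j$, to $\log(1/r)$ and to the functions $(1/2-r)e^{i\langle k,x\rangle}$ with $\|k\|_\infty<n_{j+1}$. Let $E_j\subseteq I_j$ be the resulting set. Define $q:=1/2$ on $\bigcup_jE_j$, and $q:=r$ elsewhere. Then
\[
\int d_\infty(q\|r)\le\sum_j\int_{E_j}\log(1/r)=\sum_jj\delta_j=\ep.
\]
Moreover, $\T_n(q\one_{I_j})=\T_n(\bar q\one_{I_j})$ for $n\le n_{j+1}$. Thus $(q,r)$ satisfies \eqref{stage2} for $n_j\le n\le n_{j+1}$. So $\scs(\kappa)=0$ for every positive integer $\kappa$, and by monotonicity for every $\kappa$. Finally, \eqref{oneshot} gives $\liminf_n\D_n(\alpha)\ge\kappa$ for every $\kappa$.
\end{proof}

\begin{rem}
The relative entropy of the local states is \cite[Eq.~(16)]{MHOF}
\[
\Tr Q_n(\log Q_n-\log R_n)+\Tr(I-Q_n)\big(\log(I-Q_n)-\log(I-R_n)\big).
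\]
Both terms are jointly convex. As in \eqref{Jensen}, their sum is at most $N\int d_1(q\|r)$, where $d_1\le d_\infty$ is the binary relative entropy. For the states in \eqref{failure}, the relative entropy per site is thus at most $\ep$, while every regularized divergence of higher order is infinite. A discontinuity at order $1$ is known for the R\'enyi entropy rate of certain classical ergodic processes \cite{WLXH}. Here it occurs within the class of quasi-free states.
\end{rem}

\section{Examples}\label{sec:ex}

\subsection{A prescribed critical order}

Let $\gamma\in(1,\infty)$, and let $U$ be uniform on $(0,1)$. Let $\mu$ be the equal mixture of the point mass at $(0,0)$ and the distribution of $\big(\frac12,\frac12U^{1/(\gamma-1)}\big)$. Thus half of the modes are empty under both hypotheses.

The second integral in \eqref{J} is finite, since $1-r\ge1/2$. As $|\{r=0\}|=1/2$, the first is finite exactly when
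\[
\int q^\alpha r^{1-\alpha}=\tfrac14\Exp U^{-(\alpha-1)/(\gamma-1)}<\infty,
\]
that is, when $\alpha<\gamma$. Hence $\alpha_c=\gamma$. On the other hand, $\int d_\infty\,d\mu=\frac1{2(\gamma-1)}$. By Theorem \ref{thm:sharp}(ii), a generic pair with this distribution satisfies
\[
\sci(\kappa)\le\Big(1-\frac1\gamma\Big)\kappa,\qquad\scs(\kappa)\ge\kappa-\frac1{2(\gamma-1)}.
\]
For such a pair, $sc_n(\kappa)$ has no limit when $\kappa>\frac\gamma{2(\gamma-1)}$.

\subsection{Smooth symbols on a chain}

Analyticity in Corollary \ref{cor:sufficient}(d) cannot be weakened to smoothness. The following proof is direct, and does not use Sections \ref{sec:Renyi} and \ref{sec:sc}.

Let $\nu=1$. Fix a non-zero $C^\infty$ function $\varphi:\mathbb R\to[0,1]$ supported in $[-1,1]$. Let $\varphi_j$ be the $2\pi$-periodic function with $\varphi_j(y)=\varphi(32^j(y-\pi))$ on $[0,2\pi)$. For $j_0\ge1$, define
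\begin{align}\label{smooth}
r(x):=\frac12\exp\Big(-\frac1{\sin^4(x/2)}\Big),\qquad q(x):=r(x)+\sum_{j\ge j_0}e^{-j^2}\varphi_j(2^jx),
\end{align}
with $r(0):=0$.

\begin{thm}\label{thm:smooth}
The functions in \eqref{smooth} are $C^\infty$ symbols, with $0<r(x)\le q(x)<1$ for $x\ne0$, and
\[
\int d_\infty(q\|r)\le34\cdot2^{-j_0}.
\]
There are projective tests $T_n$ such that, for all large $n$,
\begin{align}\label{tests}
\Tr\omega_{Q_n}T_n\ge\exp\big(-3\sqrt n\log^2n\big),\qquad\Tr\omega_{R_n}T_n\le\exp\big(-\tfrac12n^{7/6}\big).
\end{align}
In particular, \eqref{failure} holds with $\ep=34\cdot2^{-j_0}$.
\end{thm}
\begin{proof}
The $l$-th derivative of the $j$-th term of the series is $O_l(64^{jl}e^{-j^2})$, so $q$ is smooth. Since $\sum_{j\ge1}e^{-j^2}<1/2$, we have $q<1$. The support of the $j$-th term has normalized measure at most $32^{-j}$, and its distance from $2\pi\bZ$ is at least $2^{1-j}$. On it, $|\sin(x/2)|\ge2^{-j-1}$, and hence $\log(1/r)\le17\cdot16^j$. Outside these supports $q=r$. Therefore
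\[
\int d_\infty(q\|r)=\int\log\frac qr\le17\sum_{j\ge j_0}2^{-j}=34\cdot2^{-j_0}.
\]

Let $n$ be large, and $j:=\lceil\log_2n\rceil$. The Fourier coefficients of $\varphi_j(2^jx)$ vanish off the multiples of $2^j$. So its $n\times n$ Toeplitz matrix is $c_\varphi32^{-j}I$, where $c_\varphi>0$ depends only on $\varphi$. Hence
\begin{align}\label{Qlower}
Q_n\ge c_\varphi e^{-j^2}32^{-j}I\ge e^{-3\log^2n}I.
\end{align}

Next we find a subspace on which $R_n$ is much smaller. Identify $\bC^n$ with the polynomials in $z=e^{ix}$ of degree less than $n$. Let $k:=\lfloor\sqrt n\rfloor$, $m:=n-k$, and
\[
\mathcal V:=\Big\{f(z)=\Big(\frac{1+z}2\Big)^mp(z):\ \deg p<k\Big\}.
\]
On the circle, $|f|=|\cos(x/2)|^m|p|$. For $0\le x\le k/n$ we have $\cos^m(x/2)\ge1-mx^2/8\ge1/2$. For $y\in[0,1/n]$, the points $z_l:=e^{i(y+l/n)}$, $0\le l<k$, are at mutual distance at least $1/(2n)$. Lagrange interpolation gives $\|p\|_\infty\le(4n)^{k-1}\sum_l|p(z_l)|$ for the supremum norm on the circle. Averaging over $y$, we obtain
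\[
\|p\|_\infty\le(4n)^{k-1}n\int_0^{k/n}|p(e^{ix})|\,dx\le\pi(4n)^k\|f\|,
\]
where $dx$ is the unnormalized Lebesgue measure. With $\tau:=\sin^2(x/2)$,
\[
r(x)\cos^{2m}(x/2)\le\tfrac12e^{-\tau^{-2}-m\tau}\le\tfrac12e^{-m^{2/3}}.
\]
Consequently,
\begin{align}\label{Rupper}
\langle f,R_nf\rangle\le5(4n)^{2k}e^{-m^{2/3}}\|f\|^2,\qquad f\in\mathcal V.
\end{align}

Let $v_1,\ldots,v_k$ be an orthonormal basis of $\mathcal V$, and let $T_n$ be the projection onto the states in which all of these modes are occupied. By the determinantal form of the correlations of a quasi-free state \cite{DFP},
$\Tr\omega_AT_n=\det[\langle v_l,Av_{l'}\rangle]_{l,l'=1}^k$. Thus \eqref{Qlower} gives the first bound in \eqref{tests}. The second follows from \eqref{Rupper}, since $km^{2/3}=(1-o(1))n^{7/6}$ and $k^2\log(4n)=o(n^{7/6})$. By \eqref{tests}, $sc_n(\kappa)\to0$ for every $\kappa$, and then \eqref{oneshot} yields $\D_n(\alpha)\to\infty$ for every $\alpha>1$.
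\end{proof}

\appendices

\section{Two facts about quasi-free states}

The first fact is a special case of the quasi-free channels studied in \cite{DFP}.

\begin{lemma}\label{lem:channel}
Let $0\le X\le I$ on $\bC^N$. There is a channel that maps $\omega_A$ to $\omega_{XAX+(I-X^2)/2}$ for every $0<A<I$.
\end{lemma}
\begin{proof}
The Fock space over $\bC^N\oplus\bC^N$ is the tensor product of two Fock spaces over $\bC^N$, and $\omega_A\otimes\omega_{I/2}=\omega_{A\oplus I/2}$. Let $Y:=(I-X^2)^{1/2}$ and
$U:=\left(\begin{smallmatrix}X&Y\\-Y&X\end{smallmatrix}\right)$. Append $\omega_{I/2}$, conjugate by the unitary $\F(U)$, and discard the second factor. The output is the quasi-free state of the upper left block of $U(A\oplus I/2)U^*$, which is $XAX+Y^2/2$.
\end{proof}

\begin{lemma}\label{lem:compare}
If $c>0$ and $cI\le A,B\le(1-c)I$, then $\omega_A\le\exp\big(2c^{-3}\|A-B\|_1\big)\,\omega_B$.
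\end{lemma}
\begin{proof}
Let $\eta:=c^{-3}\|A-B\|_1$ and $Z:=\widehat B^{-1/2}(\widehat A-\widehat B)\widehat B^{-1/2}$. Since $\widehat A-\widehat B=(I-A)^{-1}(A-B)(I-B)^{-1}$ and $\widehat B\ge cI$, we have $\|Z\|_1\le\eta$. The eigenvalues of $\F(I+Z)$ are products of eigenvalues of $I+Z$ with distinct indices, so they are at most $e^\eta$. Thus
\[
\F(\widehat A)=\F(\widehat B)^{1/2}\F(I+Z)\F(\widehat B)^{1/2}\le e^\eta\F(\widehat B).
\]
Exchanging $A$ and $B$ gives $\Tr\F(\widehat B)\le e^\eta\Tr\F(\widehat A)$. Normalizing the two operators proves the lemma.
\end{proof}

\section{Rearrangements with prescribed Fourier coefficients}

We use Lyapunov's convexity theorem \cite{Lindenstrauss} in the following form. Given finitely many integrable complex functions $g_l$ on a measurable set $B\subseteq\bT$, and $\delta\in[0,1]$, there is a measurable $E\subseteq B$ such that
\begin{align}\label{Lyapunov}
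\int_Eg_l=\delta\int_Bg_l\qquad\text{for every }l.
\end{align}

\begin{lemma}\label{lem:hide}
Let $|B|>0$ and $n\in\bN$, and let $\beta$ be a probability measure on $[0,1]^2$ with barycenter $(\bar a,\bar b)$. There is a measurable $(q,r):B\to[0,1]^2$, with distribution $\beta$ under the normalized measure on $B$, such that
\[
\T_m(q\one_B)=\bar a\,\T_m(\one_B),\qquad\T_m(r\one_B)=\bar b\,\T_m(\one_B),\qquad m\le n.
\]
\end{lemma}
\begin{proof}
Consider the characters $g=e^{i\langle k,x\rangle}$ with $\|k\|_\infty<n$, which include the constant function. By \eqref{Lyapunov}, we can split $B$ into two parts, each carrying half of the integral of every $g$. Split both parts in the same way, and continue indefinitely. Recording the successive choices gives a measurable map $\xi:B\to\{0,1\}^{\bN}$ such that
\[
\int_Bg\,\one_{\{\xi\in C\}}=\Prob(C)\int_Bg,
\]
where $\Prob$ is the fair coin-tossing measure. This holds for all cylinder sets $C$, and therefore for all Borel sets. Choose a Borel map $F:\{0,1\}^{\bN}\to[0,1]^2$ with distribution $\beta$, and put $(q,r):=F\circ\xi$. The case $g=1$ shows that $(q,r)$ has distribution $\beta$. For the general $g$ we get $\int_Bgq=\bar a\int_Bg$ and $\int_Bgr=\bar b\int_Bg$, as required.
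\end{proof}

\end{document}
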